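# Envelope-based Partial Least Squares with Categorized Predictors: A Threshold for Removing Residual Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope-based partial partial least squares handles categorical predictors by conditioning on them. When the categories are coarse or misclassified records of underlying variables, conditioning leaves a bias that does not vanish with the sample size. We show that the envelope structure can remove this bias without validation data, a second proxy or a model for the underlying distribution. We consider a linear model of fixed dimension with $r$ responses and $q$ underlying variables, recorded through $q$ informative categorical codes that are uncorrelated with the errors. The envelope is assumed to hold after adjusting for the underlying variables. The number $k$ of immaterial directions then has a threshold $k^*$. For almost every parameter, if $k>k^*$, the coefficients are globally identified and, under finite fourth moments, have a $\sqrt n$-consistent, asymptotically normal estimator. If $k<k^*$, no estimator has a locally uniform rate faster than $1/\log n$, even with normal errors and known cut points. At $k=k^*$ identification is local and need not be global. We obtain $k^*$ in closed form for $r=1$ and $r\ge q$, and to within $q$ otherwise. A test of the model, a consistent order selector and a non-iterative algorithm are also given.

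**KEYWORDS:** Envelope model; identifiability; ordinal predictor; partial least squares; residual confounding

## 1 | INTRODUCTION

Clinical studies often record a continuous characteristic only through categories. In the COVID-19 cytokine analysis of Park, Su and Chung [1], age enters as an indicator of being at least 45, and body mass index (BMI) as five ordered classes. Both may affect a patient's status at admission as well as the cytokine levels. Adjusting for the classes leaves the variation within classes uncontrolled, which biases the estimated associations between status and cytokines. This is known as residual confounding [2,3].

The same difficulty arises for partial least squares (PLS). Schuberth et al. [4] warn against treating ordinal indicators as continuous, and their remedy assumes that the underlying variables are normal. Without such an assumption, latent correlations are only partially identified [5]. Prompted by this warning, Park et al. [1] proposed envelope-based partial PLS (EPPLS), which conditions on the categorical predictors. This is appropriate when the categories themselves act on the other variables. When they stand in for something finer, EPPLS has the same target as ordinary least squares (OLS), and that target is biased.

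Known ways to remove such bias use other information. Proxy methods need a second proxy or knowledge of the error mechanism [6,7]. Higher-moment methods rely on non-normality [8]. Spectral deconfounding uses sparse coefficients and a growing dimension [9]. Closest to our setting, Miao et al. [10] identify the effects of several treatments with a nonparametric outcome model. They require the treatment–confounder distribution to be identified without the outcome, for example by a factor model with diagonal error covariance. They also need auxiliary variables or many null effects.

In this paper we show that an envelope can supply the missing information. Envelopes were introduced to reduce the variance of a coefficient that is already identified [11,12]. To our knowledge, they have not been used to identify a confounded one. In a linear model, we allow the covariance of the continuous predictors to have arbitrary eigenvalues and eigenvectors, the coefficients to be dense and the errors to be normal. The distribution of the underlying variables and the way they are categorized are left unspecified, apart from two covariance conditions.

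The article aims to determine when this works. For almost every parameter, the answer depends only on whether the number of immaterial directions exceeds a threshold. Above it, the coefficients are globally identified and estimable at rate $n^{-1/2}$. Below it, and in particular with no envelope, the locally uniform rate is at best $1/\log n$. With one categorized predictor, two immaterial directions suffice, whatever the envelope dimension. The threshold plays the role that the Ledermann bound plays in factor analysis [13].

Section 2 reviews EPPLS. Section 3 gives the model, the estimator, the main theorems and order determination. Section 4 derives a non-iterative algorithm. Section 5 gives examples, and Section 6 is a discussion. All proofs are in the Supporting Information at the end.

## 2 | REVIEW OF ENVELOPE-BASED PARTIAL PARTIAL LEAST SQUARES

Let $Y\in\mathbb R^r$ be the response, $X_1\in\mathbb R^p$ the continuous predictors and $X_2\in\mathbb R^q$ the numerically coded categorical predictors. EPPLS [1] assumes

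$$X_1=\mu_1+\gamma^T(X_2-\mu_2)+e,\qquad Y=\mu_Y+\beta_1^T(X_1-\mu_1)+\beta_2^T(X_2-\mu_2)+\epsilon. \tag{1}$$

Write $\Sigma=\operatorname{cov}(e)$. The envelope $\mathcal E=\mathcal E_\Sigma(\beta_1)$ is the smallest invariant subspace of $\Sigma$ that contains $\operatorname{span}(\beta_1)$. Let $d$ be its dimension, and let $\Gamma$ and $\Gamma_0$ be orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$. Then

$$\beta_1=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$

The $k=p-d$ directions in $\mathcal E^\perp$ are called immaterial. If $k=0$, there is no restriction.

The envelope equals the Krylov space spanned by the columns of $\Sigma^i(\Sigma\beta_1)$, $i\ge0$. This fact underlies its connection with PLS [12].

## 3 | ENVELOPE-BASED PLS WITH CATEGORIZED PREDICTORS

### 3.1 | Formulation

Suppose that $X_2$ is a record of an unobserved vector $W\in\mathbb R^q$, and replace (1) by

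$$X_1=\mu_1+\gamma^T(W-\mu_W)+e,\qquad Y=\mu_Y+\beta_1^T(X_1-\mu_1)+\beta_2^T(W-\mu_W)+\epsilon. \tag{3}$$

We observe $n$ independent copies of $(X_1,X_2,Y)$. All variables have finite second moments, and the dimensions are fixed with $p\ge q\ge1$. We make three assumptions.

- **(A1)** The errors $e$ and $\epsilon$ have mean zero and positive definite covariance matrices $\Sigma$ and $\Sigma_\epsilon$. They are uncorrelated with each other and with $(W,X_2)$.
- **(A2)** The matrix $\operatorname{cov}(W,X_2)$ is nonsingular, and $\gamma\in\mathbb R^{q\times p}$ has rank $q$.
- **(A3)** The envelope $\mathcal E_\Sigma(\beta_1)$ has dimension $d\geq1$.

The model allows unknown cut points and nondifferential misclassification. It also allows nonlinear effects: $X_2$ may hold the indicators of $q+1$ age classes, and $W$ may hold $q$ unknown functions of age. Exactly measured covariates that enter (3) linearly, and are uncorrelated with the errors, are handled by first regressing all variables on them.

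A nonsingular linear transformation of $W$ does not affect $\beta_1$. By (A2), we may therefore scale $W$ so that $W-X_2$ is uncorrelated with $X_2$. The coefficient $\beta_2$ refers to this scale. Put $\Phi=\operatorname{cov}(W-X_2)$, so that EPPLS is the case $\Phi=0$. Define

$$L=\begin{pmatrix}\gamma^T\\ L_Y\end{pmatrix},\quad L_Y^T=\gamma\beta_1+\beta_2,\qquad 
\Psi=\begin{pmatrix}\Sigma&\Sigma\beta_1\\ \beta_1^T\Sigma&\beta_1^T\Sigma\beta_1+\Sigma_\epsilon\end{pmatrix}.$$

The subscripts $11$, $1Y$ and $YY$ denote blocks of matrices partitioned like $\Psi$.

**Lemma 1.** *Under (A1) and (A2), the linear regression of $(X_1^T,Y^T)^T$ on $X_2$ has coefficient matrix $L$ and residual covariance*

$$C=\Psi+L\Phi L^T. \tag{4}$$

*Conversely, every decomposition $C=\tilde\Psi+L\tilde\Phi L^T$ with $\tilde\Psi\succ0$ and $\tilde\Phi\succeq0$ arises from a model (3) that satisfies (A1) and (A2) and has the same observed distribution.*

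By (4), the common target of OLS and EPPLS is

$$C_{11}^{-1}C_{1Y}=\beta_1+C_{11}^{-1}\gamma^T\Phi\beta_2. \tag{5}$$

The question is whether (A3) determines the second term.

Let $\mathcal V_d$ be the set of symmetric $(p+r)\times(p+r)$ matrices $M$ for which $M_{11}$ has a $d$-dimensional invariant subspace containing $\operatorname{span}(M_{1Y})$. This set is closed, and $\mathcal V_{d'}\subseteq\mathcal V_d$ for $d'\le d$. Throughout, $D$ denotes a symmetric $q\times q$ matrix. Define

$$L_1=\begin{pmatrix}\Gamma^T\gamma^T\\ L_Y\end{pmatrix},\qquad \mathcal D_0=\{D:DL_1^T=0\}.$$

Adding $LDL^T$ to $\Psi$ with $D\in\mathcal D_0$ changes only $\Omega_0$. It leaves $\beta_1$, $\beta_2$ and $\mathcal E$ as they are. We therefore define global identification by the following condition.

- **(G)** If $\Psi+LDL^T\in\mathcal V_d$, then $D\in\mathcal D_0$.

By Lemma 1, under (G) the observed distribution determines $\beta_1$, $\beta_2$ and $\mathcal E$ among all models (3) with envelope dimension at most $d$.

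### 3.2 | Estimation

Let $\theta=\{\operatorname{vec}^T(L),\operatorname{vech}^T(C)\}^T$, and let $\hat\theta_{\rm ols}$ be its least squares estimator. By (4), $\theta$ is a function of $\vartheta=(\Psi,L,\Phi)$. Let $\Theta_d$ be the set of $\vartheta$ with $\Psi\in\mathcal V_d$, $\Phi$ symmetric and $0\preceq\Psi\preceq2(\Psi+L\Phi L^T)$. These inequalities are strict at the true parameter, even when $\Phi=0$.

For a positive definite weight matrix $\hat A$, let $\hat\vartheta$ attain

$$Q_d=\inf_{\vartheta\in\Theta_d}\{\hat\theta_{\rm ols}-\theta(\vartheta)\}^T\hat A\{\hat\theta_{\rm ols}-\theta(\vartheta)\}. \tag{6}$$

In the setting of Theorem 3 below, a minimizer exists with probability tending to one. When there is none, the estimator is defined arbitrarily. With $\dagger$ denoting the Moore–Penrose inverse, set

$$\hat\beta_1=\hat\Psi_{11}^\dagger\hat\Psi_{1Y},\qquad \hat\beta_2=\hat L_Y^T-\hat\gamma\hat\beta_1. \tag{7}$$

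### 3.3 | Theoretical Properties

Choose the columns $v_1,\dots,v_k$ of $\Gamma_0$ to be eigenvectors of $\Sigma$, with eigenvalues $\omega_1,\dots,\omega_k$. Put $g_j=\gamma v_j$ and

$$F(\omega)=\beta_2+\omega\gamma\Gamma(\omega I-\Omega)^{-1}\eta,\qquad \mathcal A(D)=\{g_j^TDF(\omega_j)\}_{j=1}^k\in\mathbb R^{k\times r}.$$

We will see that $\mathcal A(D)=0$ is the linearization of $\Psi+LDL^T\in\mathcal V_d$. Let

$$s=\min(q,d+r),\qquad N=\sum_{i=1}^q\min(i,s).$$

The kernel of $\mathcal A$ contains $\mathcal D_0$. The codimension of $\mathcal D_0$ is at most $N$, with equality exactly when $L_1$ has rank $s$. The local counterpart of (G) is the following condition.

- **(R)** The matrices $\Omega$ and $\Omega_0$ share no eigenvalue, and $\mathcal A$ has rank $N$.

Under (R), $\ker\mathcal A=\mathcal D_0$ and $L_1$ has rank $s$. Define $k^*=k^*(q,r,d)$ as the least $k$ for which (R) holds at some parameter value. Below, "almost every" refers to any distribution under which $\mathcal E,\Omega,\Omega_0,\eta,\Sigma_\epsilon,\gamma$ and $\beta_2$ have a joint density.

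**Theorem 1.** *The threshold satisfies*

$$\max\Big(q,\frac Nr\Big)\le k^*\le\sum_{i=1}^q\Big\lceil\frac{\min(i,s)}r\Big\rceil. \tag{8}$$

*In particular, $k^*=qs-s(s-1)/2$ if $r=1$, and $k^*=q$ if $r\ge q$. Under (A1)–(A3), the following hold for almost every $(\Psi,L)$ and every $\Phi$.*

*(a) If $k>k^*$, then (G) and (R) hold.*

*(b) If $k=k^*$, then (R) holds.*

*(c) If $k<k^*$, there is a smooth curve $D_t$ through zero with $\Psi+LD_tL^T\in\mathcal V_d$, along which $\beta_1$ has nonzero derivative at $t=0$. If moreover $\Phi\succ0$, then $\beta_1$ is not identified.*

The two bounds in (8) differ by less than $q$. For fixed $q$, the threshold is bounded in $d$, so the envelope may fill nearly all of $\mathbb R^p$. The main content of the theorem is (a): one direction beyond the local threshold excludes all distant solutions as well. Section 5 shows that this extra direction cannot be dropped in general.

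One might hope to escape (c) by using normal errors and the fact that $X_2$ is an exact grouping of $W$. The next theorem shows that this gives at best a logarithmic rate. In it, $W$ is on its original scale. This is harmless, because the curve in (c) depends on $L$ only through its span.

**Theorem 2.** *Suppose that a curve as in Theorem 1(c) exists at $(\Psi,L)$. Let $X_2=c(W)$, where $c$ is known and constant on the cells defined by finitely many cut points for each coordinate. Let $W$ have a density $f$ with finite fourth moments, such that (A2) holds.*

*For $\delta>0$, let $\mathcal F_\delta$ consist of the models (3) that satisfy (A1) and (A2) and have*

- *the same $L$ and $c$, and envelope dimension at most $d$;*
- *jointly normal errors independent of $W$, with $\|\tilde\Psi-\Psi\|<\delta$;*
- *a density $\tilde f$ for $W$ with $\int(1+\|w\|^4)|\tilde f-f|\,dw<\delta$.*

*Then there is $a>0$ such that, with the infimum over all estimators,*

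$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_{P\in\mathcal F_\delta}P\{\|\hat\beta_1-\beta_1(P)\|\ge a/\log n\}\ge\tfrac12 .$$

With no envelope ($d=p$), Theorem 2 applies whenever $\beta_2\ne0$, with $D_t=tI$. It applies in particular to arbitrarily small neighborhoods of the latent normal model.

We now turn to the estimator (7). Let $b=\{\operatorname{vec}^T(\beta_1),\operatorname{vec}^T(\beta_2)\}^T$, and let $V$ be the asymptotic covariance matrix of $\sqrt n(\hat\theta_{\rm ols}-\theta)$. Let $\Delta$ and $B$ be the gradient matrices of $\theta$ and $b$ with respect to local coordinates of $\vartheta\in\Theta_d$.

**Theorem 3.** *Assume (A1)–(A3), (G), (R), and finite fourth moments of the observed variables. Suppose that $\hat A\to A\succ0$ in probability.*

*(a) We have $\sqrt n(\hat b-b)\xrightarrow{d}N(0,HVH^T)$, where $H=B(\Delta^TA\Delta)^\dagger\Delta^TA$.*

*(b) If $V$ is nonsingular, this covariance matrix is smallest for $A=V^{-1}$. It then equals $B(\Delta^TV^{-1}\Delta)^\dagger B^T$, and $nQ_d\xrightarrow{d}\chi^2_{rk-N}$.*

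*(c) Let $\hat A=I$. There is a neighborhood of $(\Psi,L,\Phi,\operatorname{cov}X_2)$ such that*

$$\|\hat b-b\|=O_P\{n^{-1/2}+\operatorname{dist}(\Psi,\mathcal V_d)\}$$

*uniformly over models that satisfy (A1) and (A2), have parameters in this neighborhood, and have fourth moments of the observed variables below a given constant.*

The matrix $V$ is consistently estimated from sample fourth moments, so (b) gives a test of the model when $rk>N$. Part (c) shows that a small violation of the envelope causes a proportionally small bias. It also gives the uniform rate $n^{-1/2}$ on the classes $\mathcal F_\delta$ for small $\delta$. Thus crossing the threshold changes the attainable rate on these classes from at best $1/\log n$ to $n^{-1/2}$.

**Remark 1.** The proof of Theorem 3 uses (G) only to confine the minimizer to a neighborhood of the true parameter. At $k=k^*$, the conclusions therefore hold for almost every parameter if (6) is restricted to a sufficiently small neighborhood.

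### 3.4 | Order determination

Let $\hat d$ be the smallest $d'\in\{0,\dots,p\}$ with $nQ_{d'}\le\log n$, and put $\hat d=p$ if there is none.

**Proposition 1.** *Under the assumptions of Theorem 3, $P(\hat d=d)\to1$.*

Hence Theorem 3(a) and (b) remain true when $d$ is replaced by $\hat d$.

## 4 | A CORRECTED PARTIAL PLS ALGORITHM

When there are more immaterial directions, the correction has a closed form. We treat one response at a time, so $r=1$ and $d$ is the envelope dimension for that response. Partial PLS [1] searches the Krylov space generated by $C_{11}$ and $C_{1Y}$. We enlarge this space using $\gamma^T$:

$$K=(C_{1Y},C_{11}C_{1Y},\dots,C_{11}^{d-1}C_{1Y},\ \gamma^T,C_{11}\gamma^T,\dots,C_{11}^{d-1}\gamma^T).$$

We then solve the normal equations only modulo $\operatorname{span}(\gamma^T)$:

$$(a,a_0)=\arg\min\|C_{1Y}-C_{11}Ka-\gamma^Ta_0\|^2,\qquad \beta_1^{\rm cor}=Ka. \tag{9}$$

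Let $G=\Gamma_0^T\gamma^T$, the $k\times q$ matrix with rows $g_j^T$.

**Proposition 2.** *Assume (A1)–(A3) with $r=1$, and suppose that $(G,\Omega_0G,\dots,\Omega_0^dG)$ has full column rank. Then (9) has a unique solution, and $\beta_1^{\rm cor}=\beta_1$. Under finite fourth moments, replacing $(L,C)$ by least squares estimates gives a $\sqrt n$-consistent, asymptotically normal estimator.*

The rank condition requires $k\ge q(d+1)$. For $q=1$, it says that $G$ has nonzero components in at least $d+1$ distinct eigenspaces of $\Omega_0$.

## 5 | EXAMPLES

The first two examples have $q=r=d=1$, so $k^*=1$. In both, $\Phi=1$.

Let $\Sigma=\operatorname{diag}(1,2,3)$, $\gamma=(1,1,1)$, $\beta_1=(1,0,0)^T$ and $\beta_2=1$, so that $k=2$. The target (5) is $(23,3,2)^T/17$, which makes both inactive predictors appear active. Here

$$C_{1Y}=(3,2,2)^T,\qquad C_{11}C_{1Y}=(10,11,13)^T,\qquad C_{11}\gamma^T=(4,5,6)^T.$$

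The solution of (9) is $a=(1,-2)^T$ and $a_0=1$, which returns $(1,0,0)^T$.

Next let $\Sigma=\operatorname{diag}(1,2)$, $\gamma=(1,1)$, $\beta_1=(1,0)^T$ and $\beta_2=-3/2$, so that $k=k^*$. The condition $\Psi+LDL^T\in\mathcal V_1$ reduces to $D(3D-2)=0$. The root $D=2/3$ gives a second valid model, with $\beta_1=(1/2,-1/4)^T$. This root is simple, so the ambiguity persists on an open set of parameters.

The COVID-19 study in [1] has $p=12$ and $r=26$. If age and BMI are the two categorized variables and the other covariates are regressed out, then $k^*=2$. Theorem 1(a) then covers every $d\le9$. We have not reanalyzed those data.

## 6 | DISCUSSION

For almost every parameter in model (3), an envelope with more than $k^*$ immaterial directions removes the bias caused by categorization. The envelope must hold after adjusting for the underlying variables, which differs from holding after adjusting for their categories. The constants in Theorem 3 depend on the parameter, and they may be large near points where (G) or (R) fails.

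Three questions remain open. We have no closed form for $k^*$ when $1<r<q$. Theorem 2 is a lower bound, and we do not claim that the rate $1/\log n$ is attained. Finally, all results are for fixed $p$.

## SUPPORTING INFORMATION

### A | Preliminaries

**Proof of Lemma 1.** Let $Z=(X_1^T,Y^T)^T$. Up to a constant,

$$Z=LX_2+L(W-X_2)+(e^T,e^T\beta_1+\epsilon^T)^T.$$

The three terms are uncorrelated, and the last has covariance $\Psi$. This proves (4).

For the converse, let $Z_\perp$ be the regression residual. Put

$$\tilde W=X_2+\tilde\Phi L^TC^{-1}Z_\perp+\zeta,$$

where $\zeta$ is independent and centered, with covariance $\tilde\Phi-\tilde\Phi L^TC^{-1}L\tilde\Phi$. This matrix is positive semidefinite because $L\tilde\Phi L^T\preceq C$. Then $\tilde W-X_2$ has covariance $\tilde\Phi$. The vector $Z_\perp-L(\tilde W-X_2)$ has covariance $\tilde\Psi$ and is uncorrelated with $(\tilde W,X_2)$. Regressing its last $r$ coordinates on its first $p$ gives $\tilde\beta_1$, $\tilde e$ and $\tilde\epsilon$. Finally set $\tilde\beta_2=L_Y^T-\gamma\tilde\beta_1$. ∎

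Write $\xi=\Omega\eta=\Gamma^T\Psi_{1Y}$, and let

$$\bar v_j=\begin{pmatrix}v_j\\0\end{pmatrix},\qquad R(\omega)=\begin{pmatrix}\Gamma(\omega I-\Omega)^{-1}\xi\\ I_r\end{pmatrix}.$$

Then $g_j=L^T\bar v_j$ and $F(\omega)=L^TR(\omega)$.

Let $\mathcal P$ be the set of pairs $(M,\mathcal S)$ in which $\mathcal S$ is a subspace as in the definition of $M\in\mathcal V_d$. It is a vector bundle over a Grassmann manifold. Hence it is a connected analytic manifold, and it is semialgebraic.

**Lemma 2.** *Suppose that $\Psi$ has envelope dimension $d$ and that $\Omega$ and $\Omega_0$ share no eigenvalue. Near $\Psi$, the projection $\mathcal P\to\mathcal V_d$ is a diffeomorphism onto a submanifold of the symmetric matrices. Its tangent space at $\Psi$ is*

$$\{M:\bar v_j^TMR(\omega_j)=0,\ j=1,\dots,k\},$$

*which has codimension $rk$. In particular, $LDL^T$ is tangent if and only if $\mathcal A(D)=0$.*

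**Proof.** Choose $d$ columns of the Krylov matrix of $(\Psi_{11},\Psi_{1Y})$ that form a basis of $\mathcal E$. They remain independent for nearby matrices. For a nearby member of $\mathcal V_d$, they must therefore span $\mathcal S$. So $\mathcal S$ is a smooth function of the matrix, which proves the first claim.

Use the coordinates $(\Gamma,\Gamma_0,Y)$. With $\mathcal S$ fixed, all blocks vary freely except the blocks $(\Gamma_0,\Gamma)$ and $(\Gamma_0,Y)$ and their transposes, which are zero. Rotating $\Gamma$ with velocity $\Gamma_0T$, where $T\in\mathbb R^{k\times d}$, gives these two blocks the velocities $T\Omega-\Omega_0T$ and $T\xi$. Their $j$th rows are $x=T_j(\Omega-\omega_jI)$ and $y=T_j\xi$. As $T_j$ varies, these are exactly the pairs with $x(\omega_jI-\Omega)^{-1}\xi+y=0$. ∎

### B | Proof of Theorem 1

Take $\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. As coordinates use $(\Gamma,\Gamma_0)$, the $\lambda_i$, the $\omega_j$, $\xi$, $\Psi_{YY}$, $L_1$ and the $g_j$. They map smoothly onto the parameter manifold and have the same dimension, so null sets map to null sets. The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

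The entries of $\mathcal A$ are rational in $(\lambda,\omega,\xi,L_1,g)$. Thus $\mathcal A$ attains its maximal rank almost everywhere, and this rank is nondecreasing in $k$. This proves (b), and shows that (R) holds almost everywhere for all $k\ge k^*$. In finding the maximal rank we may ignore positivity and allow repeated $\omega_j$.

**The bounds (8).** Since $\operatorname{rank}\mathcal A\le rk$, we have $k^*\ge N/r$. If $k<q$, then for almost every parameter some $x$ is orthogonal to all $g_j$ and has $L_1x\neq0$. Then $xx^T\in\ker\mathcal A\setminus\mathcal D_0$, so (R) fails. Hence $k^*\ge q$.

For the upper bound, take distinct numbers $\lambda_1,\dots,\lambda_d,\nu_1,\nu_2,\dots$. List in order the columns of the matrices

$$\begin{pmatrix}(\nu_mI-\Omega)^{-1}\xi\\ I_r\end{pmatrix},\qquad m=1,2,\dots$$

Suppose that response $l$ occurs $n_l\geq1$ times among the first $d+r$ columns. Assign $n_l-1$ of the indices $1,\dots,d$ to response $l$, using each index once. Set $\xi_{il}=1$ if $i$ is assigned to $l$, and $\xi_{il}=0$ otherwise.

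A nontrivial combination of $1$ and $n_l-1$ functions $(\nu-\lambda_i)^{-1}$ has at most $n_l-1$ zeros. Therefore the first $d+r$ columns are independent. Choose $L_1^T$ of rank $s$ and injective on the span of the first $s$ columns. Then the first $s$ columns $f_1,\dots,f_s$ of $(F(\nu_1),F(\nu_2),\dots)$ form a basis of $\operatorname{span}(L_1^T)$. Extend them to a basis $f_1,\dots,f_q$ of $\mathbb R^q$.

For the pairs $(g_j,\omega_j)$, take all $(f_i,\nu_m)$ with $m\le\lceil\min(i,s)/r\rceil$. Their number is the right side of (8). If $\mathcal A(D)=0$, then $f_i^TDf_l=0$ for all $l\le\min(i,s)$. By symmetry this holds for all $i$ and all $l\le s$. So $D\in\mathcal D_0$, and $\mathcal A$ has rank $N$.

**Part (a).** Let $k\ge k^*+1$, so that $k\ge q+1$. Almost every parameter has the following properties.

1. The $\lambda_i$ and $\omega_j$ are distinct, and no row of $\xi$ is zero.
2. Any $q$ of the $g_j$ are independent.
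3. The map $\mathcal A$ has rank $N$, and keeps this rank when any one index $j$ is deleted.

Call $(c_1,\dots,c_k)$, with $c_j\in\mathbb R^r$, a *stress* if $\sum_jg_j^TDF(\omega_j)c_j=0$ for all $D$. Put $u_j=F(\omega_j)c_j$, and let $U$ be the $k\times q$ matrix with rows $u_j^T$. With $G$ as in Section 4, the stress condition is

$$G^TU+U^TG=0. \tag{10}$$

By property 3, the equations with index $j$ are combinations of the others. So for each $j$, every vector in $\mathbb R^r$ occurs as the component $c_j$ of some stress.

*Step 1. For almost every parameter, if $\Psi+LDL^T\in\mathcal V_d$, then every stress satisfies*

$$UDG^T=GDU^T. \tag{11}$$

We begin with the tangent space argument that Connelly [14] used for generic rigidity. Fix $L$. Let $\pi$ send $(M,\mathcal S)\in\mathcal P$ to the class of $M$ modulo the linear space $\{LDL^T\}$, and let $\mathcal Y$ be the Zariski closure of $\pi(\mathcal P)$. It is irreducible, because $\mathcal P$ is connected and analytic.

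We use three standard facts [15, Sections 2.8, 3.3 and 9.6].

- A semialgebraic set has the same dimension as its Zariski closure.
- The dimension of $\pi(\mathcal P)$ is the maximal rank of $d\pi$.
- The Zariski tangent space of $\mathcal Y$ has dimension $\dim\mathcal Y$ outside a proper algebraic subset.

A nonzero analytic function on $\mathcal P$ vanishes only on a null set. So for almost every $x\in\mathcal P$, the range of $d\pi_x$ is the whole Zariski tangent space of $\mathcal Y$ at $\pi(x)$. It then contains the range of $d\pi_{\tilde x}$ for every $\tilde x$ with $\pi(\tilde x)=\pi(x)$.

Let $x=(\Psi,\mathcal E)$ be such a point. Given a stress, put

$$w_j=R(\omega_j)c_j,\qquad \Lambda=\sum_j(\bar v_jw_j^T+w_j\bar v_j^T).$$

The functional $M\mapsto\operatorname{tr}(\Lambda M)$ vanishes on $\{LDL^T\}$ by the stress condition. It vanishes on the tangent space at $\Psi$ by Lemma 2. Hence it also vanishes on the velocity of every smooth curve in $\mathcal P$ through a point with matrix $\tilde\Psi=\Psi+LDL^T$.

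Rotations of the predictor space preserve $\mathcal P$. With $J=\bar v_i\bar v_j^T-\bar v_j\bar v_i^T$, we thus have $\operatorname{tr}\{\Lambda(JM-MJ)\}=0$ for both $M=\Psi$ and $M=\tilde\Psi$. By subtraction it holds for $M=LDL^T$. Since $\Lambda\bar v_i=w_i$ and $L^Tw_i=u_i$, this trace equals $2(g_j^TDu_i-u_j^TDg_i)$. This proves (11).

*Step 2. For almost every parameter, the space of stresses has a basis whose members satisfy*

$$\operatorname{rank}(U-zG)=q\quad\text{for all complex }z\ne0. \tag{12}$$

Fix a parameter with properties 1 and 2, and fix a stress. Let

$$\mathcal Z=\{y\in\mathbb C^k:\operatorname{rank}(U-\operatorname{diag}(y)G)<q\}.$$

For a set $I$ of $q$ rows, the corresponding minor is a polynomial in $(y_i)_{i\in I}$ only. It is nonzero, since the coefficient of $\prod_{i\in I}y_i$ is $\pm\det G_I$. As $k>q$, each variable is absent from some minor. So the minors have no nonconstant common factor, and $\dim\mathcal Z\le k-2$. The set $\{y/z:y\in\mathcal Z,z\ne0\}$ therefore lies in a proper algebraic subset of $\mathbb C^k$, which meets $\mathbb R^k$ in a null set.

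Now replace each $g_j$ by $t_jg_j$, with $t_j>0$. The map $c_j\mapsto c_j/t_j$ is an isomorphism between the old and new spaces of stresses. It turns $U-zG$ into

$$\operatorname{diag}(t)^{-1}\{U-z\operatorname{diag}(t_1^2,\dots,t_k^2)G\}.$$

For almost every $t$, the image of a fixed basis thus satisfies (12). Each rescaling preserves null sets, so Fubini's theorem completes the step.

*Step 3. If (10), (11) and (12) hold, then $UD=0$.*

Multiplying (11) on the right by $G(G^TG)^{-1}$ shows that $U$ maps $\operatorname{span}(D)$ into $G\operatorname{span}(D)$. Since $G$ is injective, there is a linear map $T$ of $\operatorname{span}(D)$ into itself with $Uy=GTy$. By (12), $T$ has no nonzero complex eigenvalue, so it is nilpotent.

If $T\ne0$, there is $y$ with $y_1=Ty\ne0$ and $Ty_1=0$. Then $Uy_1=0$, and (10) gives

$$\|Gy_1\|^2=y_1^TG^TUy=-y_1^TU^TGy=0.$$

This contradicts the injectivity of $G$. Hence $T=0$ and $UD=0$.

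To finish, let $\Psi+LDL^T\in\mathcal V_d$. The three steps give $UD=0$ for a basis of stresses, and so for all stresses. Since any one $c_j$ can be prescribed, $DF(\omega_j)=0$ for every $j$. Thus $D\in\ker\mathcal A=\mathcal D_0$, which is (G).

**Part (c).** Let $k<k^*$. At almost every parameter, property 1 holds, $L_1$ has rank $s$, and $\mathcal A$ has its maximal rank, which is less than $N$. Choose $D\in\ker\mathcal A\setminus\mathcal D_0$. Write $\Gamma_i$ for the columns of $\Gamma$ and $\xi_i$ for the rows of $\xi$. Then

$$DF(\omega)=DL_Y^T+\sum_{i=1}^d\frac{D\gamma\Gamma_i\xi_i}{\omega-\lambda_i},$$

and this rational function is not identically zero.

Add $t$ to every $\lambda_i$ and $\omega_j$, keeping $\xi$ and $L$ fixed. This leaves $\mathcal A$ unchanged and replaces $\beta_2=F(0)$ by $F(-t)$. Only finitely many $t$ have $DF(-t)=0$. By Fubini's theorem, at almost every parameter some $D\in\ker\mathcal A$ has $D\beta_2\ne0$.

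At such a parameter the rank of $\mathcal A$ is locally constant. By Lemma 2, $\pi$ has locally constant rank. Its fiber is therefore a manifold with tangent space $\{LDL^T:D\in\ker\mathcal A\}$. Take a curve $\Psi+LD_tL^T$ in the fiber with $D_t=tD+o(t)$. Along it,

$$\beta_1(t)=\beta_1+(\Sigma+\gamma^TD_t\gamma)^{-1}\gamma^TD_t\beta_2,$$

which has derivative $\Sigma^{-1}\gamma^TD\beta_2\ne0$ at zero. If $\Phi\succ0$, then for small $t$ Lemma 1 applies with $\tilde\Phi=\Phi-D_t$. ∎

### C | Proof of Theorem 2

We trade normal noise between $W$ and the errors, as in deconvolution with unknown noise variance [16].

For $h>0$, let $W^*$ have density $f$ conditioned on $\|W\|\le1/h$ and on every coordinate being farther than $h$ from its cut points. Fix $h$ so small that this density is within $\delta/2$ of $f$ in the weighted $L^1$ norm, and (A2) holds for $W^*$.

Put $\tau=h^2/(8\log n)$. Take $t$ to be a small fixed multiple of $\tau$. For large $n$ we then have $\|D_t\|\le\tau$ in operator norm, and $\|\beta_1(t)-\beta_1\|\ge2a/\log n$ for some $a>0$.

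Define two models with the same $L$ and the same means. In model $i$, let $W=W^*+\zeta_i$ and $X_2=c(W)$, and let $E_i$ be the error vector $(e^T,e^T\beta_1+\epsilon^T)^T$ of that model. The vectors $W^*$, $\zeta_i$ and $E_i$ are independent, with

$$\zeta_0\sim N(0,\tau I),\quad E_0\sim N(0,\Psi),$$
$$\zeta_1\sim N(0,\tau I-D_t),\quad E_1\sim N(0,\Psi+LD_tL^T).$$

By continuity of translation in the weighted $L^1$ norm, both models belong to $\mathcal F_\delta$ for large $n$.

In both models $L\zeta_i+E_i\sim N(0,\Psi+\tau LL^T)$. So $(X_1,Y,c(W^*))$ has the same distribution in both. Each coordinate of $\zeta_i$ has variance at most $2\tau$, which gives

$$P\{c(W)\ne c(W^*)\}\le2q\exp\{-h^2/(4\tau)\}=2q/n^2.$$

The two distributions of the sample are thus within total variation distance $4q/n$. Their coefficients are at least $2a/\log n$ apart. Any estimator therefore errs by at least $a/\log n$, with probability at least $(1-4q/n)/2$, in one of the models. ∎

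### D | Proofs of Theorem 3 and Proposition 1

Write $\vartheta_0=(\Psi,L,\Phi)$ for the true parameter and $\theta_0=\theta(\vartheta_0)$. On all of $\Theta_d$, define $b$ by (7). It depends only on $(\Gamma,\Omega,\xi,L)$.

*Step 1. Local structure.* By Lemma 2, $\Theta_d$ is a manifold near $\vartheta_0$, and (R) holds in a neighborhood. There the derivative of $\theta$ has kernel

$$\{(LDL^T,0,-D):D\in\mathcal D_0\},$$

of constant dimension $q(q+1)/2-N$. The derivative of $b$ vanishes on this kernel.

By the constant rank theorem, $\theta$ maps a neighborhood $\mathcal N$ of $\vartheta_0$ onto a submanifold $\mathcal M$ of codimension $rk-N$. Moreover, $b=b^*(\theta)$ on $\mathcal N$ for a smooth function $b^*$. After shrinking $\mathcal N$, we may take $b^*$ to be Lipschitz and every point of $\mathcal N$ to have envelope dimension $d$.

*Step 2. There is a neighborhood $\mathcal O$ of $\theta_0$ with the following property: every $\vartheta\in\Theta_d$ with $\theta(\vartheta)\in\mathcal O$ has the same $\theta$, $b$ and envelope as some point of $\mathcal N$.*

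Suppose not, and take counterexamples $\vartheta_m$ with $\theta(\vartheta_m)\to\theta_0$. The inequalities defining $\Theta_d$ bound $\Psi_m$. Since $L$ has rank $q$, they bound $\Phi_m$ as well. Along a subsequence,

$$\vartheta_m\to(\Psi+LDL^T,L,\Phi-D),\qquad \Psi+LDL^T\in\mathcal V_d.$$

By (G), $D\in\mathcal D_0$, so the Krylov space of the limit is $\mathcal E$. As in Lemma 2, the Krylov spaces of $\Psi_m$ eventually have dimension $d$ and have bases $\Gamma_m\to\Gamma$.

The corresponding matrices $L_{1,m}$ converge to $L_1$, which has the largest possible rank $s$. So there are symmetric $D_m\to D$ with $D_mL_{1,m}^T=0$. The point

$$(\Psi_m-L_mD_mL_m^T,\ L_m,\ \Phi_m+D_m)$$

has the same $\theta$, $b$ and envelope as $\vartheta_m$. It converges to $\vartheta_0$, so it eventually lies in $\mathcal N$. This is a contradiction.

*Step 3. Asymptotics.* The estimator $\hat\theta_{\rm ols}$ is a smooth function of the sample covariance matrix of $(X_1,X_2,Y)$, so it is asymptotically normal. With probability tending to one, the sublevel set of (6) at $\vartheta_0$ is compact, by the bounds in Step 2. A minimizer then exists.

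Comparison with $\vartheta_0$ shows that $\hat\theta=\theta(\hat\vartheta)$ is within $O_P(n^{-1/2})$ of $\theta_0$. By Step 2, with probability tending to one, $\hat\theta$ is a nearest point of $\mathcal M$ to $\hat\theta_{\rm ols}$ in the $\hat A$ norm, and $\hat b=b^*(\hat\theta)$.

The rest is the usual argument for overparameterized models [17]. The tangent space of $\mathcal M$ is $\operatorname{span}(\Delta)$, so the first-order condition gives

$$\hat\theta-\theta_0=\Delta(\Delta^TA\Delta)^\dagger\Delta^TA(\hat\theta_{\rm ols}-\theta_0)+o_P(n^{-1/2}).$$

Since $B=(db^*)\Delta$, part (a) follows. The optimality of $V^{-1}$ is the Gauss–Markov theorem. For this weight, $nQ_d$ is asymptotically the squared length of a standard normal vector projected onto a space of dimension $rk-N$. This proves (b).

For (c), consider a model with parameter $\vartheta'=(\Psi',L',\Phi')$ near $\vartheta_0$. Replace $\Psi'$ by a nearest point of $\mathcal V_d$ to obtain $\vartheta^\circ\in\mathcal N$. This changes $\theta$ and $b$ by $O\{\operatorname{dist}(\Psi',\mathcal V_d)\}$. By minimality,

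$$\|\hat\theta-\theta(\vartheta^\circ)\|\le2\|\hat\theta_{\rm ols}-\theta(\vartheta^\circ)\|.$$

Chebyshev's inequality for the sample covariance matrix gives $\hat\theta_{\rm ols}-\theta(\vartheta')=O_P(n^{-1/2})$ uniformly. If the neighborhood is small, then $\hat\theta\in\mathcal O$ with probability tending to one uniformly. Step 2 and the Lipschitz property of $b^*$ give (c).

For Proposition 1, let $d'<d$. Points of $\Theta_{d'}\subseteq\Theta_d$ have envelope dimension less than $d$. By Step 2, $\theta(\Theta_{d'})$ does not meet $\mathcal O$, so $Q_{d'}$ is bounded away from zero in probability. On the other hand, $nQ_d=O_P(1)$. Hence $P(\hat d=d)\to1$. ∎

### E | Proof of Proposition 2

The columns of $C_{11}-\Sigma$ and of $C_{1Y}-\Sigma\beta_1$ lie in $\operatorname{span}(\gamma^T)$. By induction on the number of Krylov steps, $\operatorname{span}(K)$ is therefore unchanged when $(C_{11},C_{1Y})$ is replaced by $(\Sigma,\Sigma\beta_1)$. This is the feedback invariance familiar in control theory [18]. Thus

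$$\operatorname{span}(K)=\mathcal E+\operatorname{span}(\gamma^T,\Sigma\gamma^T,\dots,\Sigma^{d-1}\gamma^T).$$

By the rank condition this space has dimension $d+qd$, so $K$ has full column rank. The space contains $\beta_1$, and $C_{1Y}=C_{11}\beta_1+\gamma^T\Phi\beta_2$. So (9) has an exact solution with $Ka=\beta_1$.

For uniqueness, suppose that $C_{11}Ka+\gamma^Ta_0=0$. Write

$$x=Ka=x_{\mathcal E}+\sum_{i=0}^{d-1}\Sigma^i\gamma^Ty_i,\qquad x_{\mathcal E}\in\mathcal E.$$

Then $\Sigma x=\gamma^Ty$ for some $y$. Multiplying by $\Gamma_0^T$ gives $\sum_i\Omega_0^{i+1}Gy_i=Gy$, and the rank condition forces $y=0$. Hence $x=0$, $a=0$ and $a_0=0$.

So $(C_{11}K,\gamma^T)$ has full column rank. The least squares solution of (9) is therefore a smooth function of $\theta$ near $\theta_0$, and the delta method completes the proof. ∎
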